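\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Al}{\mathscr A}
\newcommand{\Err}{\mathscr E}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Tcal}{\mathcal T}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Decimation without Integration]{Sharp Thresholds for Decimation without Integration on Finite Frames}
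\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Decimation compresses the output of a $\Sigma\Delta$ quantizer by integrating it and then sub-sampling. On unitarily generated frames with $m$ elements, Lin showed that it keeps the error $O(m^{-r})$ of an $r$-th order scheme with $O(\log m)$ bits. We determine how many of the quantized samples have to be read at all. We treat the greedy scheme of any order, without overload, and a fixed generator whose eigenvalues are distinct nonzero integers, no two summing to zero. Among all sets of positions fixed in advance and all decoders, the least number of samples that gives error $O(m^{-r})$ outside a set of signals of vanishing volume is $(\Gamma^*+o(1))\log_2m$, where $\Gamma^*$ is given by an entropy formula. For random positions and $r\le2$, the error of a typical signal jumps at a threshold from no power decay to $O(m^{-r})$. We also show that uniform sub-sampling alone, with any ratio up to $m^{1-\epsilon}$, preserves the order $r$ for every signal. Our decoders are nonlinear.
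\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

A $\Sigma\Delta$ quantizer represents a signal $x\in\CC^k$ by a long sequence $q=(q_1,\dots,q_m)$ of coarse symbols, one for each frame coefficient. The number of bits grows linearly in $m$, while the error decays only like a power of $m$. Decimation removes this waste in two steps. An integration operator $S_\rho$ averages over blocks of length $\rho$, and the sub-sampling operator $D_\rho$, defined by $(D_\rho q)_l=q_{l\rho}$, keeps one value from each block. The method comes from engineering \cite{Candy}. Daubechies and Saab \cite{DS} analyzed it for bandlimited functions, and Lin carried it over to finite frames. His results contain the following.

\begin{theorem}[Alternative Decimation, \cite{Lin1}]\label{lin}
Let $r\in\{1,2\}$ and fix $\eta\in\NN$. Consider a unitarily generated frame whose generator has distinct nonzero integer eigenvalues in $(-\eta/2,\eta/2)$, and whose base vector is orthogonal to no eigenvector. If $m=\rho\eta$ and $q$ comes from a stable $r$-th order $\Sigma\Delta$ scheme, then $D_\rho S_\rho^rq$ can be stored in $\mathscr R=2\eta r\log_2m+O(1)$ bits, and a linear decoder recovers $x$ from it with error
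\[
O(m^{-r})=O\big(2^{-\frac1{2\eta}\mathscr R}\big).
\]
\end{theorem}

The sequel \cite{Lin2} treats all orders. There is little room to improve either form of this error bound. The order $r$ is optimal in the worst case, and a comparison of volumes shows that no encoding has an exponent larger than $1/(2k)$. There is much more room in the encoder, which reads all $m$ symbols in order to produce $O(\log m)$ bits. We therefore ask what remains of Theorem \ref{lin} when $S_\rho$ is left out, and how many of the symbols an encoder must read.

The usual reason for integrating first is that sub-sampling folds the shaped noise back onto the signal. For the greedy scheme, however, the noise is a function of the signal, and it changes substantially when $x$ moves by a multiple of $m^{-r}$. A nonlinear decoder can use this. We compute exactly how much it can learn from each symbol.

\subsection{Outline and Results}

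All our results concern the greedy scheme without overload, and generators with distinct nonzero integer eigenvalues. Theorem \ref{main} gives a constant $\Gamma^*$ such that, with $\alpha\log_2m$ samples at fixed positions and $\alpha<\Gamma^*$, every decoder loses a power of $m$ on a positive proportion of signals. If no two eigenvalues sum to zero, then any $\alpha>\Gamma^*$ suffices for all but a vanishing proportion of signals. Under the same condition, Theorem \ref{jump} shows that for random positions and $r\le2$ there is no intermediate order of accuracy on either side of the threshold. Theorem \ref{uniform} shows that $D_\rho$ alone preserves the order $r$ for every signal when $\rho\le m^{1-\epsilon}$.

Section \ref{prelim} contains the preliminaries and prior works, and Section \ref{results} states the results. Section \ref{tools} develops the tools. Theorems \ref{uniform}, \ref{jump} and \ref{main} are proven in Sections \ref{sec_uniform}, \ref{sec_random} and \ref{sec_lower}, respectively. Appendix \ref{zero} shows that uniform sub-sampling fails when $0$ is an eigenvalue.

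\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{Greedy $\Sigma\Delta$ Quantization}

After rescaling the signal, we may use the mid-rise alphabet with gap $1$,
\[
\Al=\Al_0+\imath\Al_0,\qquad \Al_0=\{l+\tfrac12:\ l\in\ZZ,\ -L\le l\le L-1\}.
\]
Let $\omega=(1+\imath)/2$, let $\lfloor z\rfloor$ act separately on real and imaginary parts, and put
\[
Q(z)=\lfloor z\rfloor+\omega,\qquad \psi(z)=z-Q(z),\qquad \beta_i=(-1)^i\binom ri .
\]
The function $\psi$ is periodic, so it is defined on $\TT=\CC/\ZZ[\imath]$. The greedy scheme of order $r\ge1$ starts from $u_n=0$ for $n\le0$ and computes
\begin{equation}\label{greedy}
q_n=Q\Big(y_n-\sum_{i=1}^r\beta_iu_{n-i}\Big),\qquad
u_n=\psi\Big(y_n-\sum_{i=1}^r\beta_iu_{n-i}\Big).
\end{equation}
Thus $y-q=\Delta^ru$, where $\Delta$ is the backward difference. Our inputs satisfy $|y_n|\le\mu$ for a fixed $\mu>0$. We assume throughout that
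\[
\mu+(2^r-1)/2<L,
\]
so that the quantizer is never overloaded and $q_n\in\Al$.

\subsection{Perspective and Prior Works}

\subsubsection{Decimation and Encoding}
The adapted decimation of \cite{Lin2} has the exponent $1/(2\eta)$ at every order, with $\eta$ of size at least $3rk$. Iwen and Saab \cite{IS} obtained exponential decay in the bit usage by applying a random selector or a Bernoulli matrix to $\Delta^{-r}q$; see also \cite{SWY}. Their random selector is the closest of these encoders to ours, but it acts on the integrated stream, whose entries depend on all earlier symbols. These results hold for all stable schemes, whereas ours use the exact recursion \eqref{greedy}.

\subsubsection{Nonlinear Decoding}
Thao and Vetterli \cite{TV} bounded the error of arbitrary decoders from below by counting the cells cut out by the thresholds of the quantizer, and we use such counts as well. Boufounos \cite{Bou} showed that a periodic scalar quantizer with Gaussian measurements and independent dither has exponential accuracy under consistent reconstruction. A $\Sigma\Delta$ symbol resembles one of his measurements, and we follow his plan of a collision estimate and a covering. Here there is no dither and the frame is deterministic. Consequently, the streams of two signals can be correlated, and these correlations have to be classified.

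\subsubsection{Methods}
Writing the state as a fractional part is classical \cite{Gray}. Uniform distribution was applied to $\Sigma\Delta$ error bounds by G\"unt\"urk \cite{Gun} and, for finite frames, in \cite{BPY}. We use van der Corput's differencing \cite{KN} and standard typicality and entropy arguments \cite{CT}. Transitions like that of Theorem \ref{jump} are known in sparse regression under the name ``all-or-nothing'' \cite{RXZ}.

\subsection{Notation}
\begin{itemize}
\item $e(t)=e^{2\pi\imath t}$, and $\Ent$ is Shannon entropy in bits.
\item $\Bcal=\{x\in\CC^k:\|x\|_2\le\mu\}$: the set of signals.
\item $I\subset\{1,\dots,m\}$: the retained positions, which do not depend on $x$. We write $q_I=(q_n)_{n\in I}$.
\item A \emph{decoder} is any map $\hat x:\Al^I\to\CC^k$, and may depend on $m$ and $I$. It is \emph{consistent} if, given $q_I(x)$, it returns some $x'\in\Bcal$ with $q_I(x')=q_I(x)$.
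\item $\Err(x)=\|x-\hat x(q_I(x))\|_2$: the reconstruction error.
\end{itemize}
The generator, the base vector, $r$, $\mu$ and $L$ are fixed as $m\to\infty$, and constants may depend on them.

\section{Main Results}\label{results}

\subsection{Unitarily Generated Frames and Their Entropies}

Let $\Omega\in\CC^{k\times k}$ be Hermitian, let $U_t=e^{2\pi\imath\Omega t}$, and let $\phi_0$ be a unit vector. The associated frame is $\{U_{n/m}\phi_0\}_{n=1}^m$. Except in Appendix \ref{zero}, we assume:
\begin{itemize}
\item[(F1)] the spectrum $\Lambda$ of $\Omega$ consists of $k$ distinct nonzero integers;
\item[(F2)] $c_\lambda=\langle\phi_0,v_\lambda\rangle\ne0$ for each unit eigenvector $v_\lambda$, $\lambda\in\Lambda$.
\end{itemize}
Where indicated, we also assume:
\begin{itemize}
\item[(F3)] $\Lambda\cap(-\Lambda)=\emptyset$.
\end{itemize}
All three hold for the harmonic frame with $\Lambda=\{1,\dots,k\}$ and $c_\lambda=k^{-1/2}$. The samples of $x$ are $y_n(x)=y_x(n/m)$, where
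\[
y_x(t)=\langle x,U_t\phi_0\rangle=\sum_{\lambda\in\Lambda}\xi_\lambda(x)e(-\lambda t),\qquad
\xi_\lambda(x)=\bar c_\lambda\langle x,v_\lambda\rangle .
\]
We denote the resulting output of \eqref{greedy} by $q(x)$.

\begin{definition}[Entropies and Threshold]\label{def_entropy}
For $|w|\le\mu$ and $\theta=(\theta_0,\dots,\theta_{r-1})\in\TT^r$, put $\theta_r=w+\omega$ and
\[
\zeta_i=\sum_{s=0}^i(-1)^s\binom is\theta_s,\qquad
f(w,\theta)=w-\sum_{i=0}^r\beta_i\psi(\zeta_i).
\]
With $\theta$ uniform on $\TT^r$ and $1\le j\le r$, define
\[
h_j(w)=\Ent\big(f(w,\theta)\mid\theta_j,\dots,\theta_{r-1}\big),\qquad
H_j(x)=\int_0^1h_j(y_x(t))\,dt,
\]
and
\[
\Gamma(x)=\max_{1\le j\le r}\frac{2kj}{H_j(x)},\qquad \Gamma^*=\max_{x\in\Bcal}\Gamma(x).
\]
\end{definition}

Since $\sum_i\beta_i\zeta_i=\theta_r$, the value $f(w,\theta)$ is the output of one step of \eqref{greedy} with input $w$ and states $u_{n-i}=\psi(\zeta_i)$. In particular, it lies in $\Al$. The variable $\theta_s$ records the $s$-th difference of the state. A decoder that knows $x$ to somewhat better than $m^{j-r}$ can predict the differences of order $j$ and higher. It still lacks about $2kj\log_2m$ bits, and each symbol offers it $H_j(x)$ bits on average. This explains the formula for $\Gamma(x)$.

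\begin{proposition}\label{entropies}
The functions $H_j$ are continuous and positive on $\Bcal$. If $r\le2$, then $H_j\ge(j/r)H_r$, and hence $\Gamma(x)=2kr/H_r(x)$. If $r=1$, then
\[
h_1(w)=h_{\rm b}(\{\re w+\tfrac12\})+h_{\rm b}(\{\im w+\tfrac12\}),
\]
where $h_{\rm b}$ is the binary entropy function and $\{\cdot\}$ is the fractional part.
\end{proposition}

\subsection{Main Theorems}

\begin{theorem}[The Number of Samples to Be Read]\label{main}
Assume \textup{(F1)} and \textup{(F2)}. There is a constant $K$ for which the following statements are true.
\begin{itemize}
\item[(a)] {\bf Lower bound:} For $0<\alpha<\Gamma^*$ there are $\gamma,c>0$ such that, for all large $m$, every $I$ with $|I|\le\alpha\log_2m$, and every decoder,
\[
\vol\{x\in\Bcal:\ \Err(x)>m^{-r+\gamma}\}\ge c .
\]
\item[(b)] {\bf Sharpness:} Assume \textup{(F3)} and let $\alpha>\Gamma^*$. There are sets $I_m$ with $|I_m|\le\alpha\log_2m$ such that, for any consistent decoders,
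\[
\vol\{x\in\Bcal:\ \Err(x)>Km^{-r}\}\to0 .
\]
\item[(c)] {\bf Efficient data storage:} Assume \textup{(F3)}, $r=L=1$, and $|c_\lambda|^2=1/k$ for all $\lambda$. Then the sets in \textup{(b)} can be chosen so that, outside a set of vanishing volume, the $\mathscr R=2|I_m|$ retained bits give
\[
\Err(x)\le\frac Km\le K\,2^{-\frac1{2k}\left(1-\frac1{2k}\right)\mathscr R}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) applies to every encoder that reads only the positions in $I$. In particular, it bounds the number of nonzero columns of any decimation matrix. In part (c), the exponent is within a factor $1-1/(2k)$ of the best possible, although the encoder does no arithmetic. For $\Lambda=\{1,\dots,k\}$, the exponent in Theorem \ref{lin} is at most $1/(4k)$. In return, that theorem has a linear decoder and no exceptional signals.
\end{remark}

For random positions the threshold depends on the signal. At the two orders of Theorem \ref{lin}, the failure below it is complete.

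\begin{theorem}[Random Sub-sampling]\label{jump}
Assume \textup{(F1)--(F3)}. Let $\alpha>0$, and let $I$ consist of $N=\lceil\alpha\log_2m\rceil$ independent uniform positions in $\{1,\dots,m\}$.
\begin{itemize}
\item[(a)] {\bf Above the threshold:} If $x\in\Bcal\setminus\{0\}$ and $\alpha>\Gamma(x)$, then with probability tending to $1$, every consistent decoder has $\Err(x)\le Km^{-r}$. The constant $K$ does not depend on $x$ or $\alpha$.
\item[(b)] {\bf Below the threshold:} If $r\le2$, then for any decoders and any $\gamma>0$,
\[
\EE\,\vol\{x\in\Bcal:\ \Gamma(x)>\alpha,\ \Err(x)\le m^{-\gamma}\}\to0 .
\]
\end{itemize}
\end{theorem}

The last theorem concerns $D_\rho$ itself. It has no exceptional signals, and it is an ingredient of the other two.

\begin{theorem}[Sub-sampling for Every Signal]\label{uniform}
Assume \textup{(F1)} and \textup{(F2)}, and fix $0<\epsilon\le1$. There are $K,c,C>0$ such that the following statements are true for all large $m$.
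\begin{itemize}
\item[(a)] {\bf Error estimate:} Let $1\le\rho\le m^{1-\epsilon}$. If $x,\tilde x\in\Bcal$ and $\|x-\tilde x\|_2\ge Km^{-r}$, then $D_\rho q(x)$ and $D_\rho q(\tilde x)$ differ in at least $cm/\rho$ entries. Hence consistent decoding from $D_\rho q$ has error at most $Km^{-r}$ on all of $\Bcal$.
\item[(b)] {\bf Fewer positions:} The same error bound holds for some $I$ with $|I|\le C\log_2m$.
\item[(c)] {\bf Optimal order:} Every decoder has $\sup_{\Bcal}\Err\ge m^{-r}/4$, even if all samples are retained.
\end{itemize}
\end{theorem}

\begin{remark}
We do not determine the best constant $C$ in (b), nor how far beyond $m^{1-\epsilon}$ the ratio $\rho$ may go. Our consistent decoders search through a number of cells that is polynomial in $m$ for a fixed generator, and we do not claim that they are practical.
\end{remark}

\section{The Structure of the Greedy Stream}\label{tools}

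\subsection{A Closed Form}

Let $G_n(x)=(\Delta^{-r}y(x))_n$ for $1\le n\le m$, and let $G_n=0$ for $1-r\le n\le0$. Each summation multiplies the supremum norm by at most $m$, so
\begin{equation}\label{lip}
|\Delta^sG_n(x)|\le m^{r-s}\|x\|_2\qquad(0\le s\le r,\ 1\le n\le m).
\end{equation}
For $1-r\le n\le m$ put $Z_n=G_n+\omega\binom{n+r-1}r+\omega$. For $n\ge1$ put
\[
\theta(n;x)=(Z_n,\Delta Z_n,\dots,\Delta^{r-1}Z_n)\in\TT^r .
\]

\begin{lemma}
For $1\le n\le m$,
\begin{equation}\label{closed}
q_n=y_n-\sum_{i=0}^r\beta_i\psi(Z_{n-i})=\sum_{i=0}^r\beta_i\lfloor Z_{n-i}\rfloor-\omega=f\big(y_n,\theta(n;x)\big).
\end{equation}
\end{lemma}

\begin{proof}
Modulo $\ZZ[\imath]$ we have $q_n\equiv-\omega$, so $u_n=G_n-(\Delta^{-r}q)_n\equiv Z_n-\omega$. Both parts of $u_n$ lie in $[-\frac12,\frac12)$, and therefore $u_n=\psi(Z_n)$. This also holds for $1-r\le n\le0$, which gives the first equality. The other two follow from $\Delta^rZ_n=y_n+\omega$ and $Z_{n-i}=((1-\Delta)^iZ)_n\equiv\zeta_i$.
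\end{proof}

Put $d_\lambda=1-e(\lambda/m)$, so that $|d_\lambda|\asymp1/m$. The operator $\Delta$ multiplies $e(-\lambda n/m)$ by $d_\lambda$. Hence, for $1-r\le n\le m$,
\begin{equation}\label{split}
G_n=T(n/m)+P(n),\qquad T(t)=\sum_\lambda\xi_\lambda(x)d_\lambda^{-r}e(-\lambda t),
\end{equation}
where $P$ is a polynomial of degree less than $r$.

\subsection{Large and Bounded Amplitudes}

Let $\Tcal$ be the space of real trigonometric polynomials with frequencies in $\Lambda\cup(-\Lambda)$. For $T\in\Tcal$, let $\|T\|$ be the largest modulus of a Fourier coefficient. Every $T\in\Tcal$ has mean zero.

\begin{lemma}\label{expsum}
Fix $d$ and $D>0$. Consider a sequence of steps $\tau\to0^+$, intervals $J\subset[0,1]$, real polynomials $P$ of degree at most $d$, and functions $T\in\Tcal$ with $\|T\|\to\infty$ and $\|T\|=O(\tau^{-D})$. Then
\[
\tau\sum_{l:\ l\tau\in J}e\big(T(l\tau)+P(l)\big)\to0 .
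\]
The same holds if the terms carry weights of bounded size and bounded total variation.
\end{lemma}

\begin{proof}
Suppose first that $d=0$ and $D<1$. Up to a unimodular factor, the sum is $\int_Je(T(t))\,dt+O(\tau\|T\|)$. Along a subsequence, $T/\|T\|$ tends to a nonconstant $T_0\in\Tcal$. Remove small neighborhoods of the finitely many zeros of $T_0'$. Integration by parts bounds the remaining integral by $O(1/\|T\|)$, which settles this case.

In general, let $a_l$ be the summand and let $b=\lceil\|T\|^{-1/2}/\tau\rceil$, so that $b\tau\to0$. For fixed $M$, replacing $a_l$ by $M^{-1}\sum_{s=1}^Ma_{l+sb}$ changes the normalized sum by $o(1)$. By Cauchy--Schwarz,
\[
\Big|\tau\sum_{l\tau\in J}a_l\Big|^2\le\frac1M+\frac1{M^2}\sum_{s\ne s'}\Big|\tau\sum_{l\tau\in J}a_{l+sb}\bar a_{l+s'b}\Big|+o(1).
\]
Each inner sum has the original form, with $d$ replaced by $\max(d-1,0)$. Its trigonometric part $T(t+sb\tau)-T(t+s'b\tau)$ has norm comparable to
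\[
b\tau\|T\|\in\big[\|T\|^{1/2},\ \|T\|^{1/2}+\tau\|T\|\big].
\]
This norm tends to infinity, and $D$ is replaced by $\max(D/2,D-1)$. As $M$ is arbitrary, finitely many such reductions lead to the first case. Finally, since $J$ may vary, weights can be inserted by partial summation.
\end{proof}

\begin{lemma}\label{bounded}
Fix $d\ge0$. As $m\to\infty$, let $S\in\Tcal$ have bounded norm, and let $P$ be the polynomial of degree less than $d$ with $S(n/m)+P(n)=0$ for $1-d\le n\le0$. Then, along a subsequence, the coefficients of $S(t)+P(mt)$ converge. The limit is a real analytic function with a zero in $[0,1]$, and it vanishes at $0$ if $d\ge1$.
\end{lemma}

\begin{proof}
Let $S\to S_0$. The polynomial $-P(mt)$ interpolates $S$ at $d$ nodes tending to $0$. It therefore converges to the Taylor polynomial of $S_0$ of degree $d-1$. If $d=0$, the limit is $S_0$, which has mean zero.
\end{proof}

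\subsection{Proof of Proposition \ref{entropies}}

For $a\in\Al$, let $p_j(a\mid w,\theta)$ be the probability that $f(w,\theta)=a$ when $\theta_0,\dots,\theta_{j-1}$ are replaced by independent uniform variables. It depends only on $w$ and $\theta_j,\dots,\theta_{r-1}$. The function $f$ is locally constant wherever no $\zeta_i$ has an integer real or imaginary part. Since $\zeta_i-\theta_0$ does not depend on $\theta_0$, this is the case for almost every $\theta_0$, whatever the other variables are. By dominated convergence, $p_j$ is continuous, and so are $h_j$ and $H_j$.

As a function of $\re\theta_0$, the step function $\re f$ jumps by $\beta_i$ where $\re\zeta_i$ is an integer. If $r\ge2$, these $r+1$ points of the circle are almost surely distinct, because $\theta_1$ has coefficient $-i$ in $\zeta_i$. If $r=1$, they are distinct unless $\re w\in\frac12+\ZZ$, and so they are distinct near a zero of $\re y_x$. Thus $H_j\ge H_1>0$.

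For $r=1$ we have $f=Q(w+u)$ with $u$ uniform on $[-\frac12,\frac12)^2$, which gives the stated formula.

Let $r=2$. The real and imaginary parts are independent, so their entropies add. Each takes at most four values, so $h_2\le4$. Given $\theta_1$, the three jumps cut the circle into arcs of lengths $g_1,g_2,g_3$, on which $\re f$ takes distinct values. The difference of any two jump points is uniform on the circle, so the arc between them has $\EE\,g(1-g)=1/6$. Hence $\EE\sum g_i^2=1/2$. By Jensen's inequality,
\[
\EE\sum_i g_i\log_2(1/g_i)\ge-\EE\log_2\sum_ig_i^2\ge1 .
\]
The same holds for the imaginary part. Thus $h_1\ge2\ge h_2/2$. \qed

\section{Uniform Sub-sampling}\label{sec_uniform}

We correlate both streams with $e(-G_n)$, where $G$ comes from one of the signals. If the streams nearly agree, this forces that signal to be close to an integer multiple of the other. The common initial state then forces the multiple to be $1$.

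\begin{proof}[Proof of Theorem \ref{uniform} \textup{(a)}]
If the claim fails, there is a sequence with $m\to\infty$ and $m^r\|x-\tilde x\|_2\to\infty$ along which only $o(m/\rho)$ entries differ. We pass to subsequences freely, and mark the objects belonging to $\tilde x$ with a tilde.

\emph{Reductions.} Replace $\rho$ by $2\,r!\,\rho$ and let $\tau=\rho/m=O(m^{-\epsilon})$. Still only $o(1/\tau)$ entries differ. By \eqref{split}, the real or the imaginary part of $T-\tilde T$ has norm tending to infinity. The two parts are quantized separately by the same rule. We keep only the part just chosen, so that $y,q,G,T$ are now real and
\[
\psi(s)=\{s\}-\tfrac12\sim\sum_{\nu\ne0}\hat\psi(\nu)e(\nu s),\qquad \hat\psi(\nu)=\frac{\imath}{2\pi\nu}.
\]
By symmetry we may assume $\|T\|\ge\|\tilde T\|$, so $\|T\|\to\infty$. Both norms are $O(m^r)=O(\tau^{-r/\epsilon})$, as Lemma \ref{expsum} requires.

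From now on $n$ is a multiple of $\rho$. For $0\le i<r$, the numerator of $\binom{n-i+r-1}r$ contains the factor $n$, so this binomial coefficient is even. For $i=r$ it is odd, because $\sum_i\beta_i\binom{n-i+r-1}r=1$. Thus \eqref{closed} becomes
\[
q_n=y_n-\sum_{i=0}^r\beta_i\psi(G_{n-i}+\sigma_i),\qquad \sigma_0=\dots=\sigma_{r-1}=\tfrac12,\quad\sigma_r=0,
\]
and likewise for $\tilde q_n$.

\emph{Weak limits.} Write $F_n\rightharpoonup F$ if $\tau\sum_{1\le l\le1/\tau}g(l\tau)F_{l\rho}\to\int_0^1gF$ for every $g\in C^1[0,1]$. For $0\le a\le r$, our assumption gives
\begin{equation}\label{same}
(q_n-\tilde q_n)\,e(-G_{n-a})\rightharpoonup0 .
\end{equation}
Let $T_i(t)=T(t-i/m)$. By a diagonal argument, we may assume that each of $\|\tilde T\|$, $\|T\|/m$, $\|\nu T_i-T_a\|$ and $\|\nu\tilde T_i-T_a\|$ either is bounded or tends to infinity.

Suppose $\|\tilde T\|$ is bounded. By Lemma \ref{bounded}, $\tilde G$ consists of samples of a uniformly bounded function from a fixed finite dimensional space of analytic functions. By compactness and Hurwitz's theorem, such functions have a bounded number of intervals of monotonicity on $[0,1]$. Hence $l\mapsto\tilde q_{l\rho}$ has bounded variation, and Lemma \ref{expsum} gives $\tilde q_ne(-G_{n-a})\rightharpoonup0$.

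Suppose instead that $\|\tilde T\|\to\infty$. By Lemma \ref{expsum} and Weyl's criterion, each $\tilde G_{n-i}$ is asymptotically uniformly distributed modulo $1$. We may therefore replace $\psi$ by a partial sum of its Fourier series, with arbitrarily small limiting mean square error. The term $\tilde y_ne(-G_{n-a})$ tends weakly to $0$. By Lemma \ref{expsum} again, $\tilde q_ne(-G_{n-a})$ differs by a weakly null sequence from
\begin{equation}\label{resonant}
-\sum_{(\nu,i):\ \|\nu\tilde T_i-T_a\|=O(1)}\beta_i\hat\psi(\nu)\,e\big(\nu\sigma_i+\nu\tilde G_{n-i}-G_{n-a}\big).
\end{equation}
This sum has at most one term for each $i$. The same formula without tildes applies to $q_ne(-G_{n-a})$.

Whenever $\|\nu\tilde T-T\|=O(1)$, Lemma \ref{bounded} gives a real analytic $\Psi$ such that, uniformly for $0\le n'\le m$,
\begin{equation}\label{Psi}
\nu\tilde G_{n'}-G_{n'}=\Psi(n'/m)+o(1),\qquad \Psi(0)=0 .
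\end{equation}
We shall find such a $\nu$ with $e(\Psi)\equiv\nu$. Evaluation at $0$ then gives $\nu=1$, which contradicts $\|T-\tilde T\|\to\infty$.

\emph{Case 1: $\|T\|/m\to\infty$.} For distinct pairs $(\nu,i)$ and $(\nu',i')$ with $\nu,\nu'\ne0$, and for every $S\in\Tcal$,
\begin{equation}\label{apart}
\|\nu S_i-\nu'S_{i'}\|\gtrsim\|S\|/m .
\end{equation}
Hence $q_ne(-G_{n-a})\rightharpoonup-\beta_a\hat\psi(1)e(\sigma_a)\ne0$. By \eqref{same}, we have $\|\tilde T\|\to\infty$, and for every $a$ the sum \eqref{resonant} contains a pair $(\nu,i)$. This pair satisfies $\|\nu\tilde T_{i-a}-T\|=O(1)$, so $\|\tilde T\|/m\to\infty$. By \eqref{apart}, the pair $(\nu,i-a)$ is unique and does not depend on $a$. Taking $a=0$ and $a=r$ shows that $i-a=0$. For $a=0$, \eqref{same} now reads
\[
e(\tfrac12)=\nu^{-1}e(\tfrac\nu2)\,e(\Psi).
\]
Thus $|\nu|=1$ and $e(\Psi)\equiv\nu$.

\emph{Case 2: $\|T\|=O(m)$.} Now $\|T_i-T\|$ and $\|\tilde T_i-\tilde T\|$ are bounded. Apply Lemma \ref{bounded} to $\Delta G$, with $d=r-1$. It gives a continuous $V$, with a zero $t_0\in[0,1]$, such that $G_{n-i}=G_n-iV(n/m)+o(1)$. Put
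\[
B_\nu(t)=\sum_{i=0}^r\beta_i\,e\big(\nu\sigma_i-iV(t)\big).
\]
This depends only on the parity of $\nu$. At $t_0$ it equals $2\beta_r$ for odd $\nu$ and $0$ for even $\nu$. We have $q_ne(-G_n)\rightharpoonup-\hat\psi(1)B_1\not\equiv0$. By \eqref{same}, it follows that $\|\tilde T\|\to\infty$ and that $\|\nu\tilde T-T\|=O(1)$ for exactly one $\nu$. Then \eqref{resonant} and \eqref{Psi} give
\[
B_1=\nu^{-1}e(\Psi)B_\nu\qquad\text{on }[0,1].
\]
Evaluation at $t_0$ shows that $\nu$ is odd. Hence $e(\Psi)=\nu$ near $t_0$, and by analyticity everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform} \textup{(b)} and \textup{(c)}]
Recall that $M$ half-spaces of $\RR^{2k}$ produce $O(M^{2k})$ patterns of membership. By \eqref{lip} and \eqref{closed}, the stream $q(x)$, $x\in\Bcal$, is determined by the membership of $x$ in $O(m^{r+1})$ half-spaces. So there are $O(m^{4k(r+1)})$ pairs of streams. Two streams that differ in $cm$ positions agree at $N$ independent uniform positions with probability at most $e^{-cN}$. A union bound and part (a) with $\rho=1$ prove (b).

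For (c), let $v$ be a unit vector and $0<s<m^{-r}/2$. Then $Z_n(0)\in\frac12\ZZ[\imath]$ and $|sG_n(v)|<\frac12$, so $\lfloor Z_n(sv)\rfloor$ does not depend on $s$. All the signals $sv$ therefore have the same stream.
\end{proof}

\section{Random Sub-sampling}\label{sec_random}

In this section we assume (F3), and $n_1,\dots,n_N$ denote the random positions. For $\kappa>0$ define the weights
\begin{equation}\label{weight}
W_j(n;x)=p_j\big(q_n(x)\mid y_n(x),\theta(n;x)\big)+\kappa .
\end{equation}

\subsection{Correlations between Two Streams}

Fix $x\in\Bcal\setminus\{0\}$. Constants in this subsection may depend on $x$. Identify $a\in\ZZ[\imath]^r$ with the polynomial $a(z)=\sum_{s<r}a_sz^s$. Let $\ord a$ be the least $s$ with $a_s\ne0$, and set $\ord0=r$. The characters of $\TT^r$ are $\chi_a(\theta)=e(\re\sum_sa_s\theta_s)$.

By \eqref{split}, the product $\chi_a(\theta(n;x))\chi_b(\theta(n;\tilde x))$ has the form $e(S(n/m)+P(n))$ with $S\in\Tcal$ and $\deg P\le r$. By (F3), taking the real part causes no cancellation, and
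\[
2\|S\|=A_{a,b}(\tilde x):=\max_\lambda\big|a(d_\lambda)\xi_\lambda(x)+b(d_\lambda)\xi_\lambda(\tilde x)\big|\,|d_\lambda|^{-r}.
\]
For fixed $a\ne0$ we have $|a(d_\lambda)|\asymp m^{-\ord a}$. Therefore, for fixed $a$ and $b$, we have $A_{a,b}=O(m^r)$, and
\begin{equation}\label{order}
\ord a<\ord b\quad\Longrightarrow\quad A_{a,b}\to\infty\ \text{ uniformly on }\Bcal .
\end{equation}

Taking $b=0$ and applying Lemma \ref{expsum} with $\tau=1/m$, we see that $(n/m,\theta(n;x))$ is asymptotically uniform on $[0,1]\times\TT^r$. Thus $m^{-1}\sum_n\log_2W_j(n;x)$ converges. Since $0\le p\log_2(1+\kappa/p)\le\kappa/\ln2$, its limit lies between $-H_j(x)$ and $-H_j(x)+|\Al|\kappa/\ln2$. The logarithms are bounded, so Chebyshev's inequality shows that, with probability tending to $1$,
\begin{equation}\label{typical}
2^{-N(H_j(x)+\kappa)}\le\prod_{s=1}^NW_j(n_s;x)\le2^{-N(H_j(x)-2|\Al|\kappa)}\qquad(1\le j\le r).
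\end{equation}

Given $\delta>0$, call a position $n$ \emph{compatible} with $\tilde x$ if either $q_n(\tilde x)=q_n(x)$, or some $Z_{n-i}(\tilde x)$ with $0\le i\le r$ has its real or imaginary part at distance at most $\delta$ from $\ZZ$.

\begin{proposition}[Collision Estimate]\label{collision}
Let $\epsilon>0$. There are a constant $\delta>0$, events $\Gcal$ with $\PP(\Gcal)\to1$, and nonrandom partitions $\Bcal=\Bcal_0\cup\dots\cup\Bcal_r$ such that, for all large $m$:
\begin{itemize}
\item[(i)] $\Bcal_j$ is covered by $O(1)$ balls of radius $O(m^{j-r})$;
\item[(ii)] for $j\ge1$ and every $\tilde x\in\Bcal_j$,
\[
\PP\big(\Gcal\text{ holds and all $n_s$ are compatible with }\tilde x\big)\le2^{-N(H_j(x)-\epsilon)} .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\kappa\in(0,1)$ with $2|\Al|\kappa+\log_2(1+\kappa)\le\epsilon$. Let $\delta=\kappa^2/(8(r+1))$, and let $\Gcal$ be the event \eqref{typical}.

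Given $M\in\NN$, consider the pairs $(a,b)$ whose entries have modulus at most $M$ and which satisfy $A_{a,b}(\tilde x)\le M$. The pair $(0,0)$ is one of them. Let the \emph{level} of $\tilde x$ be the least value of $\ord b$ among these pairs, and let $\Bcal_j$ be the set of signals of level $j$. If $\ord b=j<r$, the set $\{A_{a,b}\le M\}$ has diameter $O(m^{j-r})$. So (i) holds for each fixed $M$, the case $j=r$ being trivial.

We claim that $M$ can be chosen so that, for all $m\ge M$, $j\ge1$ and $\tilde x\in\Bcal_j$,
\begin{equation}\label{tilt}
\frac1m\sum_{n\text{ compatible with }\tilde x}\frac1{W_j(n;x)}\le1+\kappa .
\end{equation}
Otherwise there are counterexamples with $M\to\infty$, $m\ge M$, and a common $j$. Along a subsequence, the empirical distribution of
\[
(w,\tilde w,\theta,\tilde\theta)=\big(y_n(x),\,y_n(\tilde x),\,\theta(n;x),\,\theta(n;\tilde x)\big),\qquad 1\le n\le m,
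\]
converges weakly. Fix $(a,b)$ with $\min(\ord a,\ord b)<j$. Then $A_{a,b}(\tilde x)\to\infty$. Indeed, this follows from the definition of the level if $\ord b<j$, and from \eqref{order} otherwise. By Lemma \ref{expsum}, the limit measure annihilates $g(w,\tilde w)\chi_a(\theta)\chi_b(\tilde\theta)$ for every smooth $g$. Hence, under the limit measure, the $2j$ variables $\theta_s,\tilde\theta_s$ with $s<j$ are uniform, mutually independent, and independent of all the other variables.

The left side of \eqref{tilt} is the empirical mean of a fixed bounded function of $(w,\tilde w,\theta,\tilde\theta)$. This function is almost everywhere continuous for the limit measure, because $\theta_0$ and $\tilde\theta_0$ are conditionally uniform. So we may pass to the limit. Condition on the other variables. Then $f(w,\theta)$ and $f(\tilde w,\tilde\theta)$ are independent, with laws $p=p_j(\cdot\mid w,\theta)$ and $\tilde p=p_j(\cdot\mid\tilde w,\tilde\theta)$. The second alternative in the definition of compatibility has probability at most $4(r+1)\delta$. The conditional mean is therefore at most
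\[
\sum_{z\in\Al}\frac{p(z)\tilde p(z)}{p(z)+\kappa}+\frac{4(r+1)\delta}\kappa\le1+\frac\kappa2 .
\]
This contradiction proves \eqref{tilt}.

By \eqref{typical}, the probability in (ii) is at most
\[
2^{-N(H_j(x)-2|\Al|\kappa)}\ \EE\prod_{s=1}^N\frac{\mathbf 1\{n_s\text{ is compatible with }\tilde x\}}{W_j(n_s;x)} .
\]
By independence and \eqref{tilt}, the expectation is at most $(1+\kappa)^N$.
\end{proof}

\subsection{Proof of Theorem \ref{jump} (a)}

Let $K$ and $c$ be constants for which Theorem \ref{uniform} (a) holds with $\rho=1$. Choose $\epsilon>0$ with $\alpha(H_j(x)-\epsilon)>2kj$ for all $j\ge1$, and apply Proposition \ref{collision}.

For $j\ge1$, take a maximal $\delta m^{-r}$-separated subset of $\Bcal_j$. It has $O(m^{2kj})$ points. Suppose $x'\in\Bcal_j$ satisfies $q_I(x')=q_I(x)$, and let $\tilde x$ be a point of this subset within $\delta m^{-r}$ of $x'$. By \eqref{lip}, $|Z_n(x')-Z_n(\tilde x)|\le\delta$ for all $n$. By \eqref{closed}, every $n_s$ is then compatible with $\tilde x$. So such an $x'$ exists with probability at most
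\[
\PP(\Gcal^c)+O\big(m^{2kj-\alpha(H_j(x)-\epsilon)}\big)\to0 .
\]

For $j=0$ we use the double sampling bound from \cite{BEHW}. It states the following. Suppose that a family of sets, each of probability at least $c$, has at most $\Pi$ distinct traces on any $2N$ points, and that $N\ge8/c$. Then $N$ independent points miss some set of the family with probability at most $2\Pi\,2^{-cN/2}$.

Apply it to the sets $\{n:q_n(x')\ne q_n(x)\}$, where $x'\in\Bcal_0$ and $\|x'-x\|_2\ge Km^{-r}$. They have probability at least $c$ by Theorem \ref{uniform}. On each of the $O(1)$ balls covering $\Bcal_0$, every $Z_n$ varies by $O(1)$. The trace on $2N$ given positions is thus determined by membership in $O(N)$ half-spaces, and $\Pi=O(N^{2k})$. So with probability tending to $1$, none of these $x'$ has $q_I(x')=q_I(x)$. \qed

\subsection{Proof of Theorem \ref{jump} (b)}

The set $\{x\in\Bcal:\Gamma(x)>\alpha\}$ is a countable union of compact sets. It therefore suffices to prove the assertion in some neighborhood $\Ccal\subset\Bcal$ of each of its points $x_0$. Let $H=H_r(x_0)$. By Proposition \ref{entropies}, $\alpha H<2kr$. Put
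\[
c_0=\min\{2k\gamma,\ kr-\alpha H/2\}>0,\qquad \epsilon=\frac{c_0}{7\alpha},
\]
and choose $0<\kappa\le\epsilon$ with $\log_2(1+2|\Al|\kappa)\le\epsilon$. Note that $p_r$ does not depend on $\theta$. Take $\Ccal$ so small that, for all $x\in\Ccal$, $z\in\Al$ and $t$,
\[
|H_r(x)-H|\le\epsilon,\qquad |p_r(z\mid y_x(t))-p_r(z\mid y_{x_0}(t))|\le\kappa .
\]
Each $x\in\Ccal\setminus\{0\}$ has the following two properties with probability tending to $1$.

\emph{Its retained samples lie in a short list.} By \eqref{typical}, the string $(q_{n_s}(x))_s$ is one of the strings $z\in\Al^N$ with
\[
\prod_{s=1}^N\big(p_r(z_s\mid y_{n_s}(x_0))+2\kappa\big)\ge2^{-N(H+2\epsilon)} .
\]
This list does not depend on $x$. The products sum to $(1+2|\Al|\kappa)^N$ over all $z$, so the list has $O(m^{\alpha H+3\alpha\epsilon})$ members.

\emph{Few nearby signals share its retained samples.} Let
\[
\mathcal V(x)=\vol\{\tilde x\in\Bcal:\ \|\tilde x-x\|_2\le2m^{-\gamma},\ q_I(\tilde x)=q_I(x)\}.
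\]
Set $H_0=0$. Proposition \ref{collision} and Fubini's theorem give
\[
\EE\big[\mathcal V(x)\mathbf 1_{\Gcal}\big]\lesssim m^{-2k\gamma-\alpha(H_r(x)-\epsilon)}+\sum_{j=0}^{r-1}m^{2k(j-r)-\alpha(H_j(x)-\epsilon)} .
\]
By Proposition \ref{entropies}, $H_j(x)\ge(j/r)H-\epsilon$. For $j<r\le2$,
\[
2k(j-r)-\alpha\tfrac jrH=-\alpha H-\big(1-\tfrac jr\big)(2kr-\alpha H)\le-\alpha H-c_0 .
\]
The expectation is thus $O(m^{-\alpha H-c_0+2\alpha\epsilon})$. By Markov's inequality, $\mathcal V(x)\le m^{-\alpha H-c_0+3\alpha\epsilon}$ with probability tending to $1$.

By dominated convergence, the signals in $\Ccal$ that lack one of the two properties have expected volume tending to $0$. Consider those that have both properties and satisfy $\Err(x)\le m^{-\gamma}$. Any two of them with the same retained samples are within $2m^{-\gamma}$ of each other. So each string of the list accounts for a volume of at most $m^{-\alpha H-c_0+3\alpha\epsilon}$. The total is $O(m^{-c_0+6\alpha\epsilon})$, which tends to $0$. \qed

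\section{The Lower Bound for Arbitrary Positions}\label{sec_lower}

Averaging over $n$ is no longer available, since $I$ may consist of atypical positions. We average over the signal instead, and show that only a bounded number of positions are atypical. Condition (F3) is not needed for this.

\begin{lemma}\label{single}
Fix $j$, numbers $\kappa,\epsilon>0$, and a cube $\Ccal_0\subset\CC^k=\RR^{2k}$ centered at $0$. Let $X$ be uniform on $x_0+\Ccal_0\subset\Bcal$, and let $W_j$ be as in \eqref{weight}. Then
\begin{equation}\label{one}
\EE\big[-\log_2W_j(n;X)\big]\le\EE\,h_j(y_n(X))+\epsilon
\end{equation}
for all but $O(1)$ positions $n$, uniformly in $m$ and $x_0$.
\end{lemma}

\begin{proof}
For $0\ne a\in\ZZ[\imath]^r$, consider the linear functional $\ell_{a,n}(v)=\sum_sa_s\Delta^sG_n(v)$. Take any sequence of triples $(m,n,x_0)$ along which $\|\ell_{a,n}\|\to\infty$ for every $a\ne0$, and pass to a subsequence on which $n/m$ and $x_0$ converge. For continuous $g$, the Riemann--Lebesgue lemma gives
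\[
\EE\big[g(X-x_0)\chi_a(\theta(n;X))\big]\to0 .
\]
So $(y_n(X),\theta(n;X))$ converges in law to a pair $(w,\theta)$ in which $\theta$ is uniform and independent of $w$. The left side of \eqref{one} tends to
\[
\EE\big[-\log_2\big(p_j(f(w,\theta)\mid w,\theta)+\kappa\big)\big]\le\EE\,h_j(w)=\lim\EE\,h_j(y_n(X)).
\]
It follows that there is an $M$ such that \eqref{one} holds whenever $\|\ell_{a,n}\|\ge M$ for all nonzero $a$ with entries of modulus at most $M$.

It remains to show that, for each such $a$, only $O(1)$ positions have $\|\ell_{a,n}\|<M$. Let $s=\ord a$, fix $\lambda\in\Lambda$, and put $g_n=\ell_{a,n}(v_\lambda)$. For $n\ge2r$,
\[
\Delta^{r-s}g_n=a(d_\lambda)d_\lambda^{-s}\,\bar c_\lambda\,e(-\lambda n/m),\qquad a(d_\lambda)d_\lambda^{-s}=a_s+O(1/m).
\]
For large $m$, the range $[2r,m]$ thus splits into $O(1)$ intervals, on each of which one of the four sequences $\pm\re\Delta^{r-s}g$, $\pm\im\Delta^{r-s}g$ is at least $c'=|c_\lambda|/2$.

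If a real sequence has $\Delta F\ge c'$ on an interval, then $|F|<c'$ at no more than two of its points. The other points form at most two intervals, on each of which $F\ge c'$ or $-F\ge c'$. Apply this $r-s-1$ times. Apart from $O(1)$ points, we obtain $O(1)$ intervals, on each of which $\re g$ or $\im g$ is monotone with steps of size at least $c'$. Hence $|g_n|<M$ for only $O(1)$ values of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} \textup{(a)}]
Since $\alpha<\Gamma^*$, there are $j$ and an interior point $x_*$ of $\Bcal$ with $\alpha H_j(x_*)<2kj$. Choose $\epsilon,\gamma,\kappa>0$ with
\[
\alpha(H_j(x_*)+4\epsilon)\le2k(j-3\gamma),\qquad \log_2(1+|\Al|\kappa)\le\epsilon .
\]

\emph{Choice of the signals.} The frame is generated by $U_t$, so $y_{U_sx}(t)=y_x(t-s)$, and this function has period $1$. For every $n$, the mean of $h_j(y_n(U_sx_*))$ over $s\in[0,1]$ is therefore $H_j(x_*)$. Given $I$, we can thus choose $x_0=U_sx_*$ with
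\begin{equation}\label{rotate}
\sum_{n\in I}h_j(y_n(x_0))\le|I|\,H_j(x_*).
\end{equation}
Let $X$ be uniform on $x_0+\Ccal_0$. Here the cube $\Ccal_0$ is so small that $X\in\Bcal$ and $h_j(y_n(X))\le h_j(y_n(x_0))+\epsilon$ for all $n$. It can be chosen independently of $m$ and $I$.

\emph{The entropy of the retained samples.} Divide $x_0+\Ccal_0$ into congruent cubes of side comparable to $m^{j-r-\gamma}$, and let $\bar X$ be the center of the cube that contains $X$. By \eqref{lip}, replacing $X$ by $\bar X$ changes $y_n$ and the coordinates $\theta_j,\dots,\theta_{r-1}$ of $\theta(n;\cdot)$ by $O(m^{-\gamma})$. Apply Gibbs' inequality with the probability vector
\[
\frac{p_j(\,\cdot\mid y_n(\bar X),\theta(n;\bar X))+\kappa}{1+|\Al|\kappa}.
\]
Since $p_j$ is uniformly continuous, we obtain, uniformly in $n$,
\[
\Ent(q_n(X)\mid\bar X)\le\EE\big[-\log_2W_j(n;X)\big]+\epsilon+o(1).
\]
By Lemma \ref{single}, for large $m$ this is at most $h_j(y_n(x_0))+4\epsilon$, except at $O(1)$ positions. Each exceptional position has entropy at most $\log_2|\Al|$. Subadditivity and \eqref{rotate} give
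\begin{equation}\label{upper_ent}
\Ent(q_I(X)\mid\bar X)\le2k(j-3\gamma)\log_2m+O(1).
\end{equation}

\emph{The entropy needed for decoding.} Let $\mathcal S$ be the event $\Err(X)\le m^{-r+\gamma}$. If $\mathcal S$ holds and $q_I(X)=z$, then $X$ lies in a ball of radius $m^{-r+\gamma}$ determined by $z$. Hence
\[
\PP\big(\mathcal S,\ q_I(X)=z\mid\bar X\big)=O\big(m^{-2k(j-2\gamma)}\big)
\]
for every $z$, and therefore
\[
\Ent(q_I(X)\mid\bar X)+1\ge\Ent(q_I(X),\mathbf 1_{\mathcal S}\mid\bar X)\ge\PP(\mathcal S)\,2k(j-2\gamma)\log_2m-O(1).
\]
Comparison with \eqref{upper_ent} gives $\PP(\mathcal S)\le(j-3\gamma)/(j-2\gamma)+o(1)$. This is at most $1-\gamma/j$ for large $m$, so the claim holds with $c=(\gamma/j)\vol\Ccal_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} \textup{(b)} and \textup{(c)}]
Apply Theorem \ref{jump} (a) with some $\alpha'\in(\Gamma^*,\alpha)$. By Fubini's theorem and dominated convergence, the signals for which some consistent decoder has error above $Km^{-r}$ have expected volume tending to $0$. Choose $I_m$ so that this volume does not exceed its expectation. This proves (b).

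In (c) we have $\mu<\frac12$. The inequality $h_{\rm b}(\frac12+s)\ge1-4s^2$, Proposition \ref{entropies} and Parseval's identity give
\[
H_1(x)\ge2-4\int_0^1|y_x(t)|^2\,dt=2-\frac{4\|x\|_2^2}k\ge2-\frac{4\mu^2}k>2-\frac1k .
\]
So (b) applies with $\alpha=2k^2/(2k-1)$. Then $\mathscr R\le\frac{4k^2}{2k-1}\log_2m$, which is the stated bound.
\end{proof}

\appendix

\section{Limitation of Uniform Sub-sampling: A Zero Eigenvalue}\label{zero}

The first order theorem of \cite{Lin1} allows the eigenvalue $0$. In that case the integration operator cannot be left out.

\begin{proposition}
Suppose that $0$ is an eigenvalue of $\Omega$, with a unit eigenvector $v_0$ such that $\langle\phi_0,v_0\rangle\ne0$. Then there is $c>0$ such that, for all large $\rho$ and all $m\ge\rho$, every decoder based on $D_\rho q$ has $\sup_{\Bcal}\Err\ge c$.
\end{proposition}

\begin{proof}
Let $s_0=\min\{\frac12,\mu|\langle\phi_0,v_0\rangle|\}$. For $0<s<s_0$, a multiple of $v_0$ in $\Bcal$ has the constant samples $y_n=s$, and so $G_n=s\binom{n+r-1}r$. Let $s\in(r!/\rho)\ZZ$ and $\rho\mid n$. Then $G_{n-i}\in\ZZ$ for $0\le i<r$. Since $\Delta^rG_n=s$, we also have $G_{n-r}\equiv\beta_rs$ modulo $1$.

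Consider the first formula in \eqref{closed}, whose proof does not use (F1). The terms with $i<r$ do not depend on $s$. As $Z_{n-r}(0)\in\frac12\ZZ[\imath]$ and $0<s<\frac12$, the term $\beta_r\psi(Z_{n-r})$ equals $s$ plus a constant. Thus $q_n$ does not depend on $s$. All these signals have the same sub-sampled stream, and they form a set of diameter at least $s_0-2\,r!/\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPY} J.~J. Benedetto, A.~M. Powell, and \"O. Y{\i}lmaz, \emph{Sigma-Delta ($\Sigma\Delta$) quantization and finite frames}, IEEE Trans. Inform. Theory \textbf{52} (2006), 1990--2005.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989), 929--965.

\bibitem{Bou} P.~T. Boufounos, \emph{Universal rate-efficient scalar quantization}, arXiv:1009.3145.

\bibitem{Candy} J.~C. Candy, \emph{Decimation for sigma delta modulation}, IEEE Trans. Commun. \textbf{34} (1986), 72--76.

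\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of information theory}, 2nd ed., Wiley, 2006.

\bibitem{DS} I. Daubechies and R. Saab, \emph{A deterministic analysis of decimation for Sigma-Delta quantization of bandlimited functions}, arXiv:1506.00179.

\bibitem{Gray} R.~M. Gray, \emph{Quantization noise spectra}, IEEE Trans. Inform. Theory \textbf{36} (1990), 1220--1244.

\bibitem{Gun} C.~S. G\"unt\"urk, \emph{Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation}, J. Amer. Math. Soc. \textbf{17} (2004), 229--242.

\bibitem{IS} M. Iwen and R. Saab, \emph{Near-optimal encoding for Sigma-Delta quantization of finite frame expansions}, arXiv:1307.2136.

\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform distribution of sequences}, Wiley, 1974.

\bibitem{Lin1} K.-C. Lin, \emph{Analysis of decimation on finite frames with Sigma-Delta quantization}, arXiv:1803.02921.

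\bibitem{Lin2} K.-C. Lin, \emph{Adapted decimation on finite frames for arbitrary orders of Sigma-Delta quantization}, arXiv:1902.05976.

\bibitem{RXZ} G. Reeves, J. Xu, and I. Zadik, \emph{The all-or-nothing phenomenon in sparse linear regression}, Proc. Conference on Learning Theory, 2019.

\bibitem{SWY} R. Saab, R. Wang, and \"O. Y{\i}lmaz, \emph{From compressed sensing to compressed bit-streams: practical encoders, tractable decoders}, arXiv:1604.00700.

\bibitem{TV} N.~T. Thao and M. Vetterli, \emph{Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis}, IEEE Trans. Inform. Theory \textbf{42} (1996), 469--479.

\end{thebibliography}

\end{document}
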